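\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dW}{d_{\mathrm{W}_2}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Sharp total variation bounds on the joint normal approximation of many empirical autocovariances and cross-covariances of Gaussian time series}
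\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correlogram displays many empirical covariances at once and is read as if they were jointly normal. We study when this is justified in total variation for centered Gaussian time series. The main result concerns any standardized vector of Gaussian quadratic forms for which the sum of the squared matrices has norm polynomially small in the number of variables. Its distance to the standard normal law has exact order $\min\{1,\tau\}$ and equals $2\Phi(\tau/2)-1+o(1)$, where $\tau$ is an explicit norm of finitely many cumulant tensors. We apply this to $n$ observations of a $d$-variate series and lags up to $n/3$. If the covariance matrix of the data has bounded condition number, then, with or without stationarity, the first $K$ empirical autocovariance matrices are asymptotically jointly normal if and only if $d^3K^2=o(n)$. For white noise we obtain a necessary and sufficient condition for every set of lags, in terms of its zero-sum triples and quadruples. For univariate white noise, the threshold for the number of lags is $n^{1/2}$ for the first lags, $n^{2/3}$ for the first odd lags, and $n^{3/4}$ for the best choice of lags.
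\end{abstract}

\section{Introduction}\label{sec:intro}

Under standard conditions, a fixed number of empirical autocovariances and cross-covariances are asymptotically jointly normal. In practice their number is seldom small compared with the sample size, since it grows with the largest lag and with the square of the dimension. We ask how many of them, and which ones, may be replaced by a Gaussian vector in every procedure at once. We treat this question for Gaussian data
\begin{enumerate}
\item in general, through a criterion in terms of cumulants,
\item for consecutive lags, without stationarity, and
\item for arbitrary lags and pairs of components, in the case of white noise.
\end{enumerate}

Let $X(1),\dots,X(n)$ be centered and jointly Gaussian random vectors in $\R^d$, and put
\[
\hat\gamma_{ab}(k):=\frac1n\sum_{t=1}^{n-k}X_a(t+k)X_b(t),\qquad
\hat\Gamma(k):=\big(\hat\gamma_{ab}(k)\big)_{a,b=1}^d .
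\]
A \emph{family} is a non-empty set $\cI$ of triples $(a,b,k)$ with $0\le k\le n/3$, where $a\le b$ if $k=0$. We write $\TV(\cI)$ for the total variation distance between $(\hat\gamma_{ab}(k))_{(a,b,k)\in\cI}$ and the Gaussian vector with the same mean and covariance matrix. The distances we use are
\[
\dTV(U,V):=\sup_B|\PP(U\in B)-\PP(V\in B)|,\qquad
\dW(U,V):=\inf\big(\E|U-V|^2\big)^{1/2},
\]
with the infimum over all couplings. The second one dominates the 1-Wasserstein distance.

Our starting point is the work of Anastasiou and Kley \cite{AK}, who give explicit Wasserstein bounds for a single $\hat\gamma_{ab}(k)$, for data that need be neither Gaussian nor stationary. Their simulations contain an effect that their bounds do not reproduce. For Gaussian white noise and $n=25,50,100$, the distance is $0.129$, $0.091$, $0.065$ at lag zero, but $0.051$, $0.026$, $0.014$ at lag one, where the third cumulant vanishes. For one statistic this changes only the rate. We show that for many statistics it changes the range in which the normal approximation holds at all. For white noise, $\hat\Gamma(0)$ is close to normal exactly when $d=o(n^{1/3})$, as is known, whereas $\hat\Gamma(1)$ is close to normal exactly when $d=o(n^{1/2})$.

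Our approach is a truncated second moment computation for the likelihood ratio. Formally, this second moment is an integral of the squared modulus of the moment generating function over complex arguments. The integral passes through singularities, and the difficulty is to cut them out at negligible cost. We do so by comparing two samples that are conditionally independent given a slightly perturbed version of the statistics.

We now discuss related work. Optimal rates for one sum of weakly dependent variables are due to Jirak \cite{J16,J26}. With a growing number of lags, Xiao and Wu \cite{XW} and Zhang, Paparoditis and Politis \cite{ZPP} treat maximal deviations, and Liu, Yang and Zhou \cite{LYZ} give upper bounds in the Wasserstein and convex distances. These results allow non-Gaussian data. They do not give the threshold at which joint normality in total variation fails.

For one element of a Wiener chaos, Nourdin and Peccati \cite{NP15} show that the third and fourth cumulants give the exact order of the total variation distance. Entropy bounds for vectors of fixed length are in \cite{NPS}. In growing dimension, the sharp results we know of concern lag zero and independent observations. The threshold $d^3=o(n)$ for Wishart matrices is due to Jiang and Li \cite{JL} and Bubeck, Ding, Eldan and R\'acz \cite{BDER}, and the limiting distance in the critical window to R\'acz and Richey \cite{RR}. Nourdin and Zheng \cite{NZ} give Wasserstein upper bounds for correlated Wishart matrices. Closest to our work are Brennan, Bresler and Huang \cite{BBH}. They discovered that normality of a subset of the entries of a Wishart matrix depends on small subgraph counts, and they found the threshold for large classes of subsets.

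The present paper adds three things. Firstly, the criterion in Theorem~\ref{thm:main} is necessary and sufficient for every vector of Gaussian quadratic forms that satisfies one norm condition. No symmetry, independence structure or explicit density is needed. Secondly, the theorem gives the limiting value of the distance, and so extends the formula of \cite{RR} to all such vectors. Thirdly, it reaches families that are polynomially larger than those covered by the usual Malliavin--Stein bound; see Remark~\ref{rem:stein}.

Section~\ref{sec:main} contains the general theorem and its consequences for time series. Section~\ref{sec:ex} works out several sets of lags and the autoregressive process of order~1. The general theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:disc} is a short discussion. The lemmas of Section~\ref{sec:proof} are proved in Appendix~\ref{app}.

\section{Main results}\label{sec:main}

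\subsection{The distance in the general case}

We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$-norm. The relation $\asymp$ means equality up to positive constant factors, and $\Phi$ is the standard normal distribution function.

Let $x$ be standard normal in $\R^D$ and let $A_1,\dots,A_N$ be real symmetric $D\times D$ matrices. We consider the vector $F=F(x)$ given by
\begin{equation}\label{eq:F}
F_i:=\tfrac12\big(x^\top A_ix-\tr A_i\big),\quad i=1,\dots,N,
\qquad\text{where }\tr(A_iA_j)=2\cdot1\{i=j\}.
\end{equation}
It has mean zero and identity covariance matrix. Any family of empirical covariances with a non-singular covariance matrix takes this form after standardization, with $D=nd$. Put $A(z):=\sum_iz_iA_i$ and $z\cdot z':=\sum_iz_iz_i'$ for $z,z'\in\mathbb C^N$. If $\|A(z)\|<1$, then
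\begin{equation}\label{eq:mgf}
\E e^{z\cdot F}=\exp\Big(\frac{z\cdot z}{2}+\sum_{m\ge3}P_m(z)\Big),\qquad P_m(z):=\frac{\tr A(z)^m}{2m}.
\end{equation}
Hence the tensor $\kappa_m$ of joint cumulants of order $m$ is $(m-1)!/2$ times the symmetrization of the tensor $\tr(A_{i_1}\cdots A_{i_m})$. Define
\[
\sigma^2:=\Big\|\sum_{i=1}^NA_i^2\Big\|,\qquad \tau_m^2:=\frac{|\kappa_m|^2}{m!},\quad m\ge3,
\]
and let $Z$ be standard normal in $\R^N$. The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/2)$, and let $M:=\lceil8/\delta\rceil$ and $\tau^2:=\sum_{m=3}^M\tau_m^2$. There are positive constants $c,C,D_0$ and a sequence $r_D\to0$, all depending only on $\delta$, such that every vector \eqref{eq:F} with $D\ge D_0$ and
\begin{equation}\label{eq:key}
\sigma\le D^{-\delta}
\end{equation}
satisfies
\begin{gather}
c\min\{1,\tau\}\le\dTV(F,Z)\le C\tau,\label{eq:rate}\\
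\big|\dTV(F,Z)-\big(2\Phi(\tau/2)-1\big)\big|\le r_D,\label{eq:profile}\\
\tfrac13(\tau_3^2+\tau_4^2)^{1/2}\le\dW(F,Z)\le C\tau.\label{eq:wass}
\end{gather}
\end{theorem}

Thus, under \eqref{eq:key} and as $D\to\infty$, the total variation distance tends to zero if and only if $\tau\to0$, and to one if and only if $\tau\to\infty$. The next lemma controls the higher cumulants. Put
\[
\Theta:=\sum_{i_1,\dots,i_4}\big(\tr(A_{i_1}A_{i_2}A_{i_3}A_{i_4})\big)^2 .
\]

\begin{lemma}\label{lem:cum}
There are constants $C_m$, depending only on $m$, such that the following holds. For $m\ge3$, the entries of $\kappa_m$ that involve a given index contribute at most $C_m\sigma^{2(m-2)}$ to $\tau_m^2$. In particular, $\tau_m^2\le C_mN\sigma^{2(m-2)}$. For $m\ge4$ we also have $\tau_m^2\le C_m\sigma^{2(m-4)}\Theta$.
\end{lemma}

\begin{proof}
For any matrix $B$, Bessel's inequality gives $\sum_i(\tr BA_i)^2\le2|B|^2$, and the definition of $\sigma$ gives $\sum_i|BA_i|^2\le\sigma^2|B|^2$. Hence
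\[
\sum_{i_2,\dots,i_m}\big(\tr(A_{i_1}\cdots A_{i_m})\big)^2\le4\sigma^{2(m-2)}
\]
for each $i_1$, which proves the first two claims. The sum over all $m$ indices equals $\tr\mathcal T^m$, where $\mathcal T:=\sum_iA_i\otimes A_i$. By the Cauchy--Schwarz inequality $\|\mathcal T\|\le\sigma^2$, and $\tr\mathcal T^4=\Theta$.
\end{proof}

\begin{remark}\label{rem:four}
If $\Theta\asymp\tau_4^2$, as happens when no traces cancel in $\kappa_4$, then Lemma~\ref{lem:cum} gives $\tau^2=\tau_3^2+(1+\cO(\sigma^2))\tau_4^2$. Theorem~\ref{thm:main} is then a counterpart of the theorem of \cite{NP15} for the second chaos in growing dimension.
\end{remark}

\subsection{The key assumption for time series}\label{sec:key}

Let $R$ be the $nd\times nd$ covariance matrix of the data. Assume that it is non-singular with condition number at most $\lambda$. After rescaling, $I\preceq R\preceq\lambda I$. Let $\Delta$ be the largest number of triples in $\cI$ that involve one and the same component.

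Let $E_{ab}$ be the $d\times d$ matrix units and $S_k:=(1\{s-t=k\})_{s,t=1}^n$. For $e=(a,b,k)$ put
\[
B_e:=E_{ab}\otimes S_k+E_{ba}\otimes S_{-k},\qquad \tilde B_e:=n^{-1/2}R^{1/2}B_eR^{1/2}.
\]
Writing the data as $R^{1/2}x$, we have $\sqrt n\,\hat\gamma_{ab}(k)=\frac12x^\top\tilde B_ex$. If $\Sigma$ is the covariance matrix of these statistics, then \eqref{eq:F} holds with $A_i=\sum_e(\Sigma^{-1/2})_{ie}\tilde B_e$, and $\TV(\cI)=\dTV(F,Z)$.

\begin{lemma}\label{lem:key}
We have $\frac12I\preceq\Sigma\preceq2\lambda^2I$ and $\sigma^2\le8\lambda^2\Delta/n$.
\end{lemma}

\begin{proof}
The matrices $B_e$ have disjoint supports and $n\le|B_e|^2\le4n$. The first claim follows, since $w^\top\Sigma w=\frac12|\sum_ew_e\tilde B_e|^2$. Next, $B_e$ has norm at most $2$ and acts only on the components $a$ and $b$, so $\sum_eB_e^2\preceq4\Delta I$. Therefore $\sum_iA_i^2\preceq2\sum_e\tilde B_e^2\preceq(8\lambda^2\Delta/n)I$.
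\end{proof}

For bounded $\lambda$ and $d$ at most a power of $n$, condition \eqref{eq:key} therefore holds for large $n$ once each component enters at most $n^{1-\beta}$ statistics, for some fixed $\beta>0$. For complete matrices we can dispense with this restriction. Given a set $\cK$ of $K$ lags, let $\cI_{\cK}$ be the family of all distinct entries of $\hat\Gamma(k)$, $k\in\cK$. It has $N\le d^2K$ and $\Delta\le2dK$.

\begin{remark}\label{rem:sub}
If $dK\le n^{4/5}$ and $n\ge n_0(\lambda)$, then $\cI_{\cK}$ satisfies \eqref{eq:key} with $\delta=1/25$. If $dK>n^{4/5}$, we can delete components and lags one at a time until $n^{4/5}/2\le dK\le n^{4/5}$. This increases neither the distance nor the condition number. In each application below, $\tau$ tends to infinity uniformly in the latter range. The distance for the original family then tends to one, and it suffices to consider $dK\le n^{4/5}$.
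\end{remark}

\subsection{Consecutive lags under non-stationarity}

\begin{theorem}\label{thm:consec}
Let the data be centered Gaussian, and let $R$ have condition number at most $\lambda$. Let $\cK=\{0,\dots,K-1\}$ with $1\le K\le n/3$. For all $d$ and all $n\ge n_0(\lambda)$,
\[
\TV(\cI_{\cK})\asymp\min\Big\{1,\ \frac{d^{3/2}K}{\sqrt n}\Big\},
\]
with constants depending only on $\lambda$. For fixed $\lambda$, the distance tends to one if $n\to\infty$ and $d^3K^2/n\to\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Remark~\ref{rem:sub}, it is enough to show $\tau^2\asymp d^3K^2/n$ when $dK\le n^{4/5}$. The upper bound follows from Lemmas~\ref{lem:cum} and~\ref{lem:key}.

For the lower bound, let $v$ be uniform on the unit sphere of $\R^d$, and let $\omega$ be independent of $v$ and uniform on $[0,2\pi]$. Put
\[
T:=\big((1-|s-t|/K)_+\cos(\omega(s-t))\big)_{s,t=1}^n,\qquad Q:=vv^\top\otimes T.
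\]
The matrix $Q$ is positive semidefinite and lies in the span of the $B_e$. So $R^{1/2}QR^{1/2}=A(u)$, where $u$ is the image of $Q$ under a linear map of norm at most $\lambda$. Since $\tr Q=n$ and $\E\tr Q^2\ge cnK$,
\[
|\kappa_3|\,|\E u^{\otimes3}|\ge\E\tr A(u)^3\ge\E\tr Q^3\ge\E(\tr Q^2)^2/n\ge cnK^2 .
\]
Let primes denote independent copies. We have $0\le\tr(TT')\le2nK$, $\E\tr(TT')=n$ and $\E(v\cdot v')^6\le15d^{-3}$. Thus
\[
|\E u^{\otimes3}|^2\le\lambda^6|\E Q^{\otimes3}|^2=\lambda^6\,\E\big(\tr(QQ')\big)^3\le60\lambda^6n^3K^2d^{-3}.
\]
The two displays give $|\kappa_3|^2\ge c\lambda^{-6}d^3K^2/n$.
\end{proof}

\subsection{Arbitrary lags and pairs for white noise}

For general families the answer depends on the arithmetic of the lags. Let $\cI^\pm$ consist of the triples $(a,b,k)\in\cI$ and their reversals $(b,a,-k)$. A \emph{balanced cycle} of length $m$ is a sequence
\[
(a_1,a_2,k_1),\ (a_2,a_3,k_2),\ \dots,\ (a_m,a_1,k_m)\in\cI^\pm\quad\text{with}\quad k_1+\dots+k_m=0,
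\]
in which repetitions are allowed. Let $\mathcal C_m$ be the number of such cycles. For a set of lags $\cK$, let $\nu_m$ be the number of $m$-tuples from $\cK\cup(-\cK)$ with sum zero.

\begin{theorem}\label{thm:white}
Let $X(1),\dots,X(n)$ be independent and $\mathcal N(0,I_d)$.

(i) Fix $\delta\in(0,1/2)$. For $n\ge n_0(\delta)$ and every family with $8\Delta\le n(nd)^{-2\delta}$,
\[
\dW(F,Z)\asymp\tau\asymp\sqrt{\frac{\mathcal C_3}{n}}+\frac{\sqrt{\mathcal C_4}}{n},\qquad
\TV(\cI)\asymp\min\{1,\tau\},
\]
with constants depending only on $\delta$.

(ii) For $n\ge n_0$, all $d$, and every non-empty set $\cK$ of lags in $[0,n/3]$,
\[
\TV(\cI_{\cK})\asymp\min\Big\{1,\ \sqrt{\frac{d^3\nu_3}{n}}+\frac{d^2\sqrt{\nu_4}}{n}\Big\},
\]
with absolute constants. As $n\to\infty$, the distance tends to one if the second term in the minimum tends to infinity.
\end{theorem}

A linear transformation of the data shows that part (ii) remains true for any non-singular covariance matrix of $X(t)$. At lag zero, part (i) gives the threshold for every subset of the entries of a Wishart matrix that satisfies the degree condition; compare \cite{BBH}.

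\begin{proof}[Proof of Theorem~\ref{thm:white}]
Here $A_e=\sqrt2B_e/|B_e|$, and \eqref{eq:key} holds in (i) by Lemma~\ref{lem:key}. Expand $\tr(B_{e_1}\cdots B_{e_m})$ into $2^m$ terms, one for each way of orienting the triples. A term vanishes unless the oriented triples form a balanced cycle. In that case it counts the translates of a closed walk with steps $k_1,\dots,k_m$ that stay in $\{1,\dots,n\}$. For $m\le4$ such a walk has range at most $2n/3$, so the count lies between $n/3$ and $n$. All terms are non-negative, and therefore
\[
\tau_3^2\asymp\mathcal C_3/n,\qquad \tau_4^2\asymp\Theta\asymp\mathcal C_4/n^2 .
\]
Part (i) follows from Theorem~\ref{thm:main} and Remark~\ref{rem:four}.

For $\cI_{\cK}$ we have $\mathcal C_m=d^m\nu_m$. A sum of two signed lags takes at most $2n$ values, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
\nu_4\ge K^4/(2n).
\end{equation}
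Hence $\mathcal C_4/n^2\ge cn^{1/5}$ whenever $dK\ge n^{4/5}/2$. Part (ii) now follows from (i), \eqref{eq:profile} and Remark~\ref{rem:sub}.
\end{proof}

\begin{remark}\label{rem:stein}
The Malliavin--Stein method \cite[Chapter~6]{NP12} bounds the squared 1-Wasserstein distance by a multiple of $\sum_{i,j}|A_iA_j+A_jA_i|^2$. For white noise and $\cI_{\cK}$, this sum is of the order $\tr(\sum_iA_i^2)^2\asymp d^3K^2/n$, whatever the lags are. It therefore does not reach the thresholds in Proposition~\ref{prop:lags}(b)--(d) below.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Four choices of lags}

\begin{proposition}\label{prop:lags}
Let the data be Gaussian white noise, let all lags be at most $n/3$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $d=1$ and $\cK=\{1,\dots,K\}$, then $\TV(\cI_{\cK})=2\Phi\big(K/(2\sqrt n)\big)-1+o(1)$.
\item[(b)] If $\cK=\{1\}$, then $\TV(\cI_{\cK})=2\Phi\big(\sqrt3\,d^2/(4n)\big)-1+o(1)$.
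\item[(c)] If $d=1$ and $\cK=\{1,3,\dots,2K-1\}$, then $\TV(\cI_{\cK})\to0$ if and only if $K=o(n^{2/3})$.
\item[(d)] If $d=1$, then there are sets of $K$ lags with $\TV(\cI_{\cK})\to0$ if and only if $K=o(n^{3/4})$.
\end{enumerate}
\end{proposition}

For instance, the first $\sqrt n$ empirical autocovariances of Gaussian white noise stay at a distance of about $0.38$ from their normal approximation, however large $n$ is.

\begin{proof}
In (a) and (b), Theorem~\ref{thm:white}(ii) allows us to assume that the argument of $\Phi$ is bounded. We then use \eqref{eq:profile} and Remark~\ref{rem:four}.

(a) We have $\tau_4^2\asymp K^3/n^2\to0$. An entry of $\kappa_3$ equals $(2+o(1))n^{-1/2}$ if one of its lags is the sum of the other two, and it vanishes otherwise. There are $3K(K-1)/2$ such ordered triples, so $\tau_3^2=K^2/n+o(1)$.

(b) Here $\kappa_3=0$. Cycles on fewer than four components contribute $\cO(d^3/n^2)=o(1)$ to $\tau_4^2$. There are $6d^4+\cO(d^3)$ balanced cycles on four distinct components. Each underlying set of four statistics arises from eight of them and has joint cumulant $(1+o(1))/n$. Thus $\tau_4^2=3d^4/(4n^2)+o(1)$.

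(c) Here $\nu_3=0$ and $\nu_4\asymp K^3$.

(d) Necessity follows from \eqref{eq:energy}. Conversely, draw $K$ distinct odd lags uniformly at random, so that $\nu_3=0$. Quadruples with at most two distinct absolute values contribute $\cO(K^2)$ to $\nu_4$. For $j=3,4$ there are $\cO(n^{j-1})$ zero-sum quadruples with $j$ distinct absolute values, and each is present with probability $\cO((K/n)^j)$. Some set therefore has $\nu_4=\cO(K^2+K^4/n)$, which is $o(n^2)$ if $K=o(n^{3/4})$.
\end{proof}

\subsection{Causal autoregressive processes of order 1}

We next take $d$ independent copies of the Gaussian model in the worked example of \cite{AK}.

\begin{proposition}\label{prop:ar}
Fix $\alpha\in(0,1)$. Let $X(t)=\alpha X(t-1)+\varepsilon(t)$ be stationary, with independent $\mathcal N(0,I_d)$ innovations. For $n\ge n_0(\alpha)$, all $d$ and $0\le k\le n/3$,
\[
\TV(\cI_{\{k\}})\asymp\min\Big\{1,\ \frac{d^{3/2}(k+1)^2\alpha^k}{\sqrt n}+\frac{d^2}{n}\Big\},
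\]
with constants depending only on $\alpha$.
\end{proposition}

So $\hat\Gamma(k)$ is asymptotically normal exactly for $d=o(n^{1/3})$ if $k$ is fixed, and exactly for $d=o(n^{1/2})$ if $k$ exceeds a large multiple of $\log n$.

\begin{proof}
We have $R=I_d\otimes T$, where $T_{st}=\gamma(s-t)$ and $\gamma(h)=\alpha^{|h|}/(1-\alpha^2)$. The condition number is bounded, so by Lemma~\ref{lem:key} we may compute $\tau_3$, $\tau_4$ and $\Theta$, up to constants, from the $\tilde B_e$. Expand the traces as in the proof of Theorem~\ref{thm:white}. Each of the $d^m$ closed sequences of components, with each choice of $k_j=\pm k$, gives a term
\[
0\le\tr(S_{k_1}T\cdots S_{k_m}T)\le n\,\gamma^{*m}(k_1+\dots+k_m),
\]
where $*$ denotes convolution. Here $\gamma^{*3}(h)\le C(|h|+1)^2\alpha^{|h|}$ and $\gamma^{*4}$ is bounded.

For the lags $(k,k,-k)$, keep only the walks in which the three steps taken by $T$ have the same direction. There are $\binom{k+2}{2}$ such patterns, each with weight at least $\alpha^k$ and range at most $2k$. So this term is at least $cn(k+1)^2\alpha^k$. For the lags $(k,-k,k,-k)$ the term is at least $n-k$. Hence $\tau_3^2\asymp d^3(k+1)^4\alpha^{2k}/n$ and $\tau_4^2\asymp\Theta\asymp d^4/n^2$. Now apply Theorem~\ref{thm:main} with Remarks~\ref{rem:four} and~\ref{rem:sub}.
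\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout, \eqref{eq:key} holds, $D$ is large, and constants may depend on $\delta$. For a random variable $\xi\ge0$ we write $\xi\prec a$ if $\|\xi\|_p\le C_{p,\beta}D^{\beta}a$ for all $p\ge1$ and $\beta>0$. By H\"older's inequality such bounds can be multiplied, whatever the dependence between the factors. A quantity is $\cO(D^{-\infty})$ if it is $\cO(D^{-j})$ for every $j$. Note that
\begin{equation}\label{eq:basic}
2N=\tr\sum_iA_i^2\le D,\qquad \tau\ge\tau_4\ge\frac{3\tr A_1^4}{\sqrt{24}}\ge\frac1D .
\end{equation}

Before the main proof we state three lemmas. For $y,y'\in\R^D$, let $J(y)$ be the $D\times N$ matrix with columns $A_iy=\nabla F_i(y)$. Thus $J(y)w=A(w)y$ and $\|J(y)\|\le\sigma|y|$. Put
\begin{gather*}
G(y):=J(y)^\top J(y),\qquad H(y,y'):=J(y)^\top J(y')+J(y')^\top J(y),\\
s(y):=\|\E H(x,y)^2\|^{1/2}.
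\end{gather*}

\begin{lemma}\label{lem:norms}
We have $\|J(x)\|\prec1$. Each of $\|A(Z)\|$, $s(x)$, $\|G(x)-2I\|$ and $\|A(F)\|$ is $\prec\sigma$.
\end{lemma}

Let $\eta:=D^{-5}$ and $\tilde F:=F(x)+\eta Z$, with $Z$ independent of $x$.

\begin{lemma}\label{lem:noise}
We have $\dTV(F,\tilde F)\le CD^{-3}$.
\end{lemma}

The third lemma is the main ingredient.

\begin{lemma}\label{lem:replica}
Given $\tilde F$, let $x'$ be a conditionally independent copy of $x$. Then $\|H(x,x')\|\prec\sigma$. Consequently, $v:=(x+x')/\sqrt2$ satisfies $\|G(v)-2I\|\prec\sigma$.
\end{lemma}

We also need some notation for polynomials. Let $\zeta$ have density $\pi^{-N}e^{-|z|^2}$ on $\mathbb C^N$. For polynomials $Q,Q'$ with real coefficients, put
\[
\langle Q,Q'\rangle:=\E\,Q(\zeta)\overline{Q'(\zeta)},\qquad \cH Q(y):=\E\,Q(y+\ii Z),\quad y\in\R^N.
\]
The map $\cH$ sends monomials to the corresponding Hermite polynomials, and $\E[\cH Q(Z)\cH Q'(Z)]=\langle Q,Q'\rangle$. The homogeneous polynomials $P_m$ in \eqref{eq:mgf} are orthogonal, with $\langle P_m,P_m\rangle=\tau_m^2$ and $\E|\nabla P_m(\zeta)|^2=m\tau_m^2$. Differentiating the trace twice, and using $|A(w)|^2=2|w|^2$, gives
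\begin{equation}\label{eq:hess}
\|\nabla^2P_m(z)\|\le(m-1)\|A(z)\|^{m-2}.
\end{equation}
We write $P:=\sum_{m=3}^MP_m$, so that $\langle P,P\rangle=\tau^2$.

\medskip\noindent
\textbf{Step 1: a truncated likelihood ratio.}
Let $x'$ and $v$ be as in Lemma~\ref{lem:replica}. Let $\theta:=(\tilde F+Z')/2$, where $Z'$ is standard normal and independent of everything else. With $\epsilon:=D^{-\delta/2}$, define the event
\[
\cE:=\{G(v)\succeq I,\ \|A(\theta)\|\le\epsilon/2\}.
\]
By Lemmas~\ref{lem:norms} and~\ref{lem:replica} and Markov's inequality, $\PP(\cE^c)=\cO(D^{-\infty})$. Let $\tilde p$ and $\varphi$ be the densities of $\tilde F$ and $Z$, and put
\[
q(y):=\PP(\cE\mid\tilde F=y),\qquad L:=\tilde pq/\varphi .
\]
Then $\E L(Z)=\PP(\cE)$, and by Lemma~\ref{lem:noise},
\begin{equation}\label{eq:tvL}
\dTV(F,Z)=\tfrac12\|L(Z)-1\|_1+\cO(D^{-3}).
\end{equation}

Let $\Omega:=\{z\in\mathbb C^N:\|A(z)\|\le\epsilon\}$. By Lemma~\ref{lem:norms}, $\PP(\zeta\notin\Omega)=\cO(D^{-\infty})$. Let $\mu$ be the law of $\zeta$ conditioned on $\Omega$, and let $f:=2\operatorname{Re}P$. We claim that
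\begin{equation}\label{eq:second}
\E L(Z)^2\le(1+CD^{-3})\,\E_\mu e^{f}.
\end{equation}

Write $\varphi_r$ for the $\mathcal N(0,r^2I)$ density on $\R^N$. Given $\tilde F=y$, the variables $x,x',\theta$ are independent. Each of $x,x'$ has density $\varphi_\eta(y-F(\cdot))/\tilde p(y)$ with respect to the standard normal law, and $\theta$ has Lebesgue density $2^N\varphi(y)e^{2\theta\cdot y-2|\theta|^2}$. Let $\E_0$ denote expectation with $x,x'$ \emph{independent} and standard normal, and write $F':=F(x')$. Since $q^2\le q$,
\begin{align*}
\E L(Z)^2\le\int\frac{\tilde p^2q}{\varphi}
&=2^N\iint e^{2\theta\cdot y-2|\theta|^2}\,\E_0\big[1_{\cE}(v,\theta)\,\varphi_\eta(y-F)\varphi_\eta(y-F')\big]\,dy\,d\theta\\
&=2^N\int e^{(\eta^2-2)|\theta|^2}\,\E_0\big[1_{\cE}(v,\theta)\,e^{\theta\cdot(F+F')}\varphi_{\sqrt2\eta}(F-F')\big]\,d\theta .
\end{align*}
Insert $\varphi_{\sqrt2\eta}(y)=(2\pi)^{-N}\int e^{\ii w\cdot y-\eta^2|w|^2}dw$ and put $z:=\theta+\ii w$. The last expression becomes
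\begin{equation}\label{eq:psi}
\pi^{-N}\iint e^{(\eta^2-2)|\theta|^2}\,\E_0\big[1_{\cE}(v,\theta)\Psi(\theta,w,v)\big]\,dw\,d\theta,
\end{equation}
where
\[
\Psi(\theta,w,v):=e^{-\eta^2|w|^2}\,\E_0\big[e^{z\cdot F+\bar z\cdot F'}\mid v\big].
\]
Only $\theta$ with $\|A(\theta)\|\le\epsilon/2$ contribute, so all integrals converge absolutely.

Under $\E_0$, the vector $u:=(x-x')/\sqrt2$ is standard normal and independent of $v$. Moreover,
\begin{equation}\label{eq:polar}
F+F'=F(u)+F(v),\qquad F-F'=J(v)^\top u .
\end{equation}
The Gaussian integral over $u$ therefore gives
\[
\Psi(\theta,w,v)=c(\theta,v)\exp\Big(-\eta^2|w|^2-\tfrac12w^\top J(v)^\top(I-A(\theta))^{-1}J(v)w\Big),
\]
with $c(\theta,v)>0$. In particular $\Psi$ is positive for every $v$. On $\cE$ it is, as a function of $w$, a multiple of a centered Gaussian density with covariance matrix $\preceq2I$. By Lemma~\ref{lem:norms} and \eqref{eq:compare} below, such a density gives mass $\cO(D^{-\infty})$ to the set $\{\|A(w)\|>\epsilon/2\}$.

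At the price of a factor $1+\cO(D^{-\infty})$, we may thus restrict the integral \eqref{eq:psi} to $z\in\Omega$. Having done so, we drop the indicator of $\cE$, which is allowed because $\Psi>0$. Since $\E_0\Psi\le|\E e^{z\cdot F}|^2$, we obtain
\[
\E L(Z)^2\le\big(1+\cO(D^{-\infty})\big)\,\pi^{-N}\int_\Omega e^{(\eta^2-2)|\theta|^2}\,|\E e^{z\cdot F}|^2\,dw\,d\theta .
\]
On $\Omega$ we have $|z|^2\le D$ and $\sum_{m>M}|P_m(z)|\le D\epsilon^M\le D^{-3}$. By \eqref{eq:mgf}, the integrand equals $\exp(-|z|^2+f(z)+\cO(D^{-3}))$. This proves \eqref{eq:second}.

\medskip\noindent
\textbf{Step 2: the upper bounds.}
As $\Omega$ is convex, the Bakry--\'Emery criterion shows that $\mu$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}_\mu(h^2)\le2\E_\mu|\nabla h|^2$. We use two of its consequences, from \cite{BG} and \cite{AMS}:
\[
\E_\mu e^{h-\E_\mu h}\le\E_\mu e^{|\nabla h|^2},\qquad
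\E_\mu e^{h^2}\le\exp\Big(\frac{\E_\mu h^2}{1-2\ell^2}\Big).
\]
The first holds for Lipschitz $h$, and the second for $\ell$-Lipschitz $h$ with $2\ell^2<1$.

The measure $\mu$ is invariant under $z\mapsto e^{\ii\omega}z$, so $\E_\mu f=0$. By \eqref{eq:hess}, the function $|\nabla f|=2|\nabla P|$ is $C\epsilon$-Lipschitz on $\Omega$. Also $\E_\mu|\nabla f|^2\le8M\tau^2$. Applying the two inequalities in turn, and then using \eqref{eq:second} and \eqref{eq:basic}, we get
\begin{equation}\label{eq:exp}
\E_\mu e^{2f}\le e^{C\tau^2},\qquad \E L(Z)^2\le e^{C\tau^2}.
\end{equation}
It follows that
\begin{equation}\label{eq:L2}
\|L(Z)-1\|_2\le C\tau\qquad\text{if }\tau\le1 .
\end{equation}
With \eqref{eq:tvL}, this proves the upper bound in \eqref{eq:rate}.

By Jensen's inequality and \eqref{eq:exp}, the law of $\tilde F$ given $\cE$ has relative entropy at most $\log(\E L(Z)^2/\PP(\cE)^2)\le C\tau^2$ with respect to the law of $Z$. Talagrand's inequality \cite{Tal} bounds the squared distance $\dW^2$ by twice this entropy. Removing the conditioning costs $\cO(D^{-\infty})$ in $\dW$, and removing the noise costs at most $\eta\sqrt N$. This proves the upper bound in \eqref{eq:wass}.

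\medskip\noindent
\textbf{Step 3: the limiting value.}
Put $P_2(z):=\eta^2z\cdot z/2$ and $\tilde P:=\sum_{m\ge2}P_m$. Near the origin, $\E e^{z\cdot\tilde F-z\cdot z/2}=e^{\tilde P(z)}$, and the left-hand side generates the expected Hermite polynomials of $\tilde F$. If $Q$ has bounded degree and $\langle Q,Q\rangle$ is bounded, then $\|\cH Q(\tilde F)\|_2$ is at most a power of $D$. Hence
\begin{equation}\label{eq:herm}
\E\big[L(Z)\cH Q(Z)\big]=\E\big[1_{\cE}\cH Q(\tilde F)\big]
=\sum_{l\ge0}\frac{\langle\tilde P^l,Q\rangle}{l!}+\cO(D^{-\infty}).
\end{equation}
Only the finitely many terms of degree at most that of $Q$ enter the sum.

To prove \eqref{eq:profile}, it suffices to consider sequences with $D\to\infty$ and $\tau\to t\in[0,\infty]$. The case $t=0$ is covered by Step~2. Let $0<t<\infty$, and pass to a subsequence along which $\tau_3,\dots,\tau_M$ converge.

For $3\le m\le M$, let $V_m:=\cH P_m$. By \eqref{eq:hess} and Lemma~\ref{lem:norms}, $\|\nabla^2V_m(Z)\|\prec\sigma$. The Gaussian Poincar\'e inequality and hypercontractivity give
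\[
\operatorname{var}\big(|\nabla V_m(Z)|^2\big)\le4\,\E\big[\|\nabla^2V_m(Z)\|^2|\nabla V_m(Z)|^2\big]\to0 .
\]
By the fourth moment theorem \cite[Theorem~5.2.7]{NP12}, this is equivalent to $|\kappa_m\otimes_r\kappa_m|\to0$ for $1\le r<m$, where $\otimes_r$ contracts $r$ pairs of indices. Now $|\kappa_m\otimes_r\kappa_{m'}|^2$ is the inner product of $\kappa_m\otimes_{m-r}\kappa_m$ and $\kappa_{m'}\otimes_{m'-r}\kappa_{m'}$. It follows that
\begin{equation}\label{eq:contr}
|\kappa_m\otimes_r\kappa_{m'}|\to0\quad\text{for }r\ge1,\text{ unless }r=m=m' .
\end{equation}
Also, $\langle P_m,P_m\rangle\to0$ for $m=2$ and, by Lemma~\ref{lem:cum}, for each fixed $m>M$.

Let $W_j:=\cH(P^j)(Z)$. By the diagram formula \cite{Jan}, any joint moment of the $W_j$, and any inner product $\langle\tilde P^l,P^j\rangle$, is a finite sum of complete contractions of the coefficient tensors of the $P_m$. No tensor is contracted with itself, so each contraction is bounded by the product of the norms of its tensors. A connected group of three or more tensors contains two that share some, but not all, of their indices. Contracting these two first, we see from \eqref{eq:contr} that its value tends to zero. Only the diagrams in which the copies of $P$ are matched in pairs survive, and each pair contributes $t^2$.

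This is Wick's rule for a single variable $\xi\sim\mathcal N(0,t^2)$. Writing $\mathrm{He}_j$ for the monic Hermite polynomials, we conclude that
\[
W_1\to\xi\ \text{ in law},\qquad \|W_j-t^j\mathrm{He}_j(W_1/t)\|_2\to0,
\]
and that both $\langle P^l,P^j\rangle$ and $\langle\tilde P^l,P^j\rangle$ tend to $1\{l=j\}\,j!\,t^{2j}$.

In particular, $f(\zeta)$ converges in law to $\mathcal N(0,2t^2)$. By \eqref{eq:exp}, $e^f$ is uniformly integrable under $\mu$, so \eqref{eq:second} gives $\limsup\E L(Z)^2\le e^{t^2}$. By \eqref{eq:herm}, $\E[L(Z)W_j]\to t^{2j}$. As in the small subgraph conditioning method \cite{RW}, these correlations account for the whole second moment: for each fixed $r$,
\[
\limsup\Big\|L(Z)-\sum_{j=0}^r\frac{W_j}{j!}\Big\|_2^2\le e^{t^2}-\sum_{j=0}^r\frac{t^{2j}}{j!}.
\]
Let $r\to\infty$ and use $\sum_jt^j\mathrm{He}_j(\xi/t)/j!=e^{\xi-t^2/2}$ in $L^2$. With \eqref{eq:tvL}, this yields
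\[
\dTV(F,Z)\to\tfrac12\E\big|e^{\xi-t^2/2}-1\big|=2\Phi(t/2)-1 .
\]

Finally, let $\tau\to\infty$. Every subvector of $F$ satisfies \eqref{eq:key}. By Lemma~\ref{lem:cum}, deleting one coordinate changes $\tau^2$ by at most $C\sigma^2$. For any $t\in(0,\infty)$ we can therefore choose subvectors whose value of $\tau$ tends to $t$. So $\liminf\dTV(F,Z)\ge2\Phi(t/2)-1$ for every $t$, and the distance tends to one. This proves \eqref{eq:profile}.

\medskip\noindent
\textbf{Step 4: the lower bounds.}
Let $\tau\le1$. By \eqref{eq:herm}, \eqref{eq:basic} and hypercontractivity,
\[
\E\big[(L(Z)-1)W_1\big]=\tau^2+\cO(\tau^3),\qquad\|W_1\|_4\le C\tau .
\]
If $\tau$ is below a small constant $\tau_0$, then H\"older's inequality and \eqref{eq:L2} give
\[
\tau^2/2\le\|L(Z)-1\|_1^{1/2}\,\|L(Z)-1\|_2^{1/2}\,\|W_1\|_4\le C\tau^{3/2}\|L(Z)-1\|_1^{1/2}.
\]
By \eqref{eq:tvL} and \eqref{eq:basic}, $\dTV(F,Z)\ge c\tau$. For $\tau\ge\tau_0$, the lower bound in \eqref{eq:rate} follows from \eqref{eq:profile}.

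For \eqref{eq:wass}, let $V:=\cH(P_3+P_4)$ and $\bar\tau^2:=\tau_3^2+\tau_4^2$. Then
\[
\E V(F)=\bar\tau^2,\qquad\E V(Z)=0,\qquad\E|\nabla V(Z)|^2\le4\bar\tau^2 .
\]
Couple $F$ and $Z$ optimally. By \eqref{eq:hess}, Lemma~\ref{lem:norms} and the convexity of $\|A(\cdot)\|$, the supremum of $\|\nabla^2V\|$ on the segment from $Z$ to $F$ is $\prec\sigma$. Taylor's formula at $Z$ gives
\[
\bar\tau^2\le2\bar\tau\,\dW(F,Z)+\dW(F,Z)^2+\cO(D^{-\infty}).
\]
As $\bar\tau\ge1/D$, this forces $\dW(F,Z)\ge\bar\tau/3$. \hfill$\square$

\section{Discussion}\label{sec:disc}

Under the norm condition \eqref{eq:key}, finitely many cumulant tensors determine the total variation distance of a vector of Gaussian quadratic forms from normality, both up to constants and in the limit. For Gaussian white noise, the relevant quantity is the number of short balanced cycles among the statistics. Families of the same size can therefore lie on opposite sides of the threshold.

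The results have three limitations. The data are Gaussian with known mean, and Gaussianity enters essentially through the independence of $u$ and $v$ in Step~1. Some distributional assumption is unavoidable, since for discrete data the total variation distance equals one. Next, in contrast to \cite{AK}, we compare with the normal law that has the exact mean and covariance, and we have not made the constants explicit. Lastly, we do not know whether the cumulants of order five and higher can always be omitted from $\tau$. They do not affect its order in any of our applications.

\appendix
\section{Additional technical proofs}\label{app}

We use two standard facts. First, let $Y$ be a centered Gaussian $d_1\times d_2$ matrix with $\max\{\|\E YY^\top\|,\|\E Y^\top Y\|\}\le a^2$. Then, by \cite{T12},
\begin{equation}\label{eq:tropp}
\PP(\|Y\|\ge t)\le(d_1+d_2)e^{-t^2/(2a^2)}.
\end{equation}
In particular, $\|Y\|\prec a$ if $d_1,d_2\le D^2$. Second, let $\xi$ be a centered Gaussian vector with covariance matrix $\preceq a^2I$, and let $g$ be standard normal of the same dimension. Jensen's inequality gives
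\begin{equation}\label{eq:compare}
\E\psi(\xi)\le\E\psi(ag)\qquad\text{for convex }\psi .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:norms}}

We have $\E G(x)=2I$ and $\E J(x)J(x)^\top=\E A(Z)^2=\sum_iA_i^2$. So \eqref{eq:tropp} gives $\|J(x)\|\prec1$ and $\|A(Z)\|\prec\sigma$.

Fix $y$ and let $Y:=J(x)^\top J(y)$. Then $H(x,y)^2\preceq2(YY^\top+Y^\top Y)$, and
\[
\|\E Y^\top Y\|\le\sigma^2\|J(y)\|^2,\qquad
w^\top(\E YY^\top)w=\sum_j|A(w)A_jy|^2=|J_2(y)w|^2,
\]
where $J_2(y)$ is the $ND\times N$ matrix of the map $w\mapsto(A(w)A_jy)_{j\le N}$. Hence
\[
s(y)^2\le2\sigma^2\|J(y)\|^2+2\|J_2(y)\|^2 .
\]
The matrix $J_2(x)$ is Gaussian. For $w\in\R^N$ and $h=(h_j)_{j\le N}\in\R^{ND}$,
\begin{align*}
\E|J_2(x)w|^2&=\sum_j|A(w)A_j|^2\le2\sigma^2|w|^2,\\
\E|J_2(x)^\top h|^2&=\sum_i\Big|\sum_jA_jA_ih_j\Big|^2\le\sigma^2\sum_{i,j}|A_ih_j|^2\le\sigma^4|h|^2 .
\end{align*}
Thus $\|J_2(x)\|\prec\sigma$, and so $s(x)\prec\sigma$.

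Finally, let $x'$ be an independent copy of $x$, and let $u,v$ be as in \eqref{eq:polar}. Then $G(x)-G(x')=H(u,v)$ and $A(F)-A(F')=A(J(v)^\top u)$. Conditioning on $v$ and using \eqref{eq:tropp} and \eqref{eq:compare}, we see that both differences have norm $\prec\sigma$. Jensen's inequality with respect to $x'$ gives the last two claims. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $\chi(x):=\min\{1,(2-2\|G(x)-2I\|)_+\}$. By Lemma~\ref{lem:norms}, $\PP(\chi(x)\ne1)=\cO(D^{-\infty})$. For $y\in\R^N$, consider the vector field $Y:=\chi JG^{-1}y$ on $\R^D$. On the support of $\chi$ we have $\|J\|\le2$ and $\|G^{-1}\|\le1$, and $J$ is $1$-Lipschitz. So $|Y|\le C|y|$ and, almost everywhere, $|\dv Y|\le CD|y|$.

Let $h$ be smooth and compactly supported, with $|h|\le1$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E\big[\chi\,h(F+ty)\big]
=\E\big[Y\cdot\nabla_x\{h(F+ty)\}\big]
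=\E\big[(x\cdot Y-\dv Y)\,h(F+ty)\big].
\]
This is at most $CD|y|$ in absolute value. Hence $\dTV(F,F+y)\le CD|y|+\cO(D^{-\infty})$, and it remains to average over $y=\eta Z$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:replica}}

We integrate by parts under the conditional law of $x$, in directions that are almost tangent to the level sets of $F$. Write $J=J(x)$ and $G=G(x)$, and put
\[
\Pi:=\big(I-\tfrac12JJ^\top\big)^M,\qquad U:=I-\Pi .
\]
Then
\begin{equation}\label{eq:Pi}
\Pi J=J\big(I-\tfrac12G\big)^M,\qquad
U=JB,\quad\text{where }B:=\frac12\sum_{j<M}\big(I-\tfrac12G\big)^jJ^\top .
\end{equation}
By Lemma~\ref{lem:norms}, $\|\Pi\|\prec1$ and $\|B\|\prec1$. Define the random vectors
\[
\partial^*U:=Ux-\dv U,\qquad b:=\partial^*U+\eta^{-1}\Pi JZ,
\]
where the divergence is taken row by row.

\medskip\noindent
\textbf{Bound for $J(b)$.} We show that
\begin{equation}\label{eq:b}
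\|J(b)\|\prec\sigma .
\end{equation}
By \eqref{eq:Pi}, $\eta^{-1}|\Pi JZ|\prec D^5\sigma^M\sqrt N\le1$. This deals with the second summand of $b$.

For the first summand we use a Gaussian rotation, in the manner of Maurey and Pisier \cite{Pis}. Let $g$ be an independent copy of $x$. For $\rho\in[0,1)$ put $\bar\rho:=(1-\rho^2)^{1/2}$ and $U_\rho(x):=\E[U(\rho x+\bar\rho g)\mid x]$. Integration by parts in $g$ gives
\[
\bar\rho\,\partial^*U_\rho=\E\big[U(\rho x+\bar\rho g)(\bar\rho x-\rho g)\mid x\big].
\]
The pair $(\rho x+\bar\rho g,\bar\rho x-\rho g)$ has the law of $(x,g)$. For $\rho\le1/2$, Jensen's inequality therefore yields
\[
\E\|J(\partial^*U_\rho)\|^p\le2^p\,\E\|J(Ug)\|^p .
\]
The entries of $U$ are polynomials of degree at most $2M$. Their Hermite expansions show that $U_\rho$ is a polynomial in $\rho$ of degree at most $2M$, with value $U$ at $\rho=1$. By Lagrange interpolation at $2M+1$ fixed points of $[0,1/2]$, it is enough to prove $\|J(Ug)\|\prec\sigma$.

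Now $Ug=A(Bg)x$, and given $x$ the vector $Bg$ is Gaussian with covariance matrix $\preceq\|B\|^2I$. By \eqref{eq:compare},
\[
\E\|J(Ug)\|^p\le\E\big[\|B\|^p\,\|J(A(Z)x)\|^p\big].
\]
Given $Z$, the vector $A(Z)x$ is Gaussian with covariance matrix $\preceq\|A(Z)\|^2I$. A second use of \eqref{eq:compare}, with Lemma~\ref{lem:norms}, gives $\|J(A(Z)x)\|\prec\sigma$. This proves \eqref{eq:b}.

\medskip\noindent
\textbf{Bound for $H(x,x')$.} Given $(\tilde F,x')$, the vector $x$ has a density proportional to
\[
\exp\big(-|x|^2/2-|\tilde F-F(x)|^2/(2\eta^2)\big).
\]
The gradient of its logarithm is $-x+\eta^{-1}JZ$. For a polynomial $\psi(x)$ with coefficients that are polynomials in $x'$, integration by parts applied to the field $\Pi\nabla\psi$ gives
\begin{equation}\label{eq:ibp}
\E[x\cdot\nabla\psi]=\E[b\cdot\nabla\psi]+\E\tr(\Pi\nabla^2\psi).
\end{equation}

We now follow the integration by parts proof of the non-commutative Khintchine inequality; see \cite{T18}. Write $H:=H(x,x')=\sum_{l=1}^Dx_lH_l$, where the symmetric matrices $H_l$ depend only on $x'$ and $\|\sum_lH_l^2\|=s(x')^2$. Take $\psi:=\tr H^p$ with $p$ even. Then $x\cdot\nabla\psi=p\psi$, and
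\[
b\cdot\nabla\psi=p\tr\big(H^{p-1}H(b,x')\big)\le pD^{1/p}\psi^{1-1/p}\,\xi_1,\qquad
\xi_1:=2\|J(b)\|\,\|J(x')\| .
\]
The function $\psi$ is convex, so $\tr(\Pi\nabla^2\psi)\le\|\Pi\|\tr\nabla^2\psi$. In an eigenbasis of $H$, the inequality between the weighted arithmetic and geometric means gives $\tr(H_lH^jH_lH^{p-2-j})\le\tr(H_l^2H^{p-2})$. Hence
\[
\tr(\Pi\nabla^2\psi)\le p^2\|\Pi\|\,s(x')^2\tr H^{p-2}\le p^2D^{2/p}\psi^{1-2/p}\,\xi_2^2,\qquad
\xi_2:=\|\Pi\|^{1/2}s(x').
\]
The marginal law of $x'$ is standard normal. So $\xi_1\prec\sigma$ and $\xi_2\prec\sigma$, by \eqref{eq:b} and Lemma~\ref{lem:norms}. With $a:=(\E\psi)^{1/p}$, identity \eqref{eq:ibp} and H\"older's inequality give
\[
a^2\le D^{1/p}a\,\|\xi_1\|_p+pD^{2/p}\|\xi_2\|_p^2,
\]
and therefore
\[
\big(\E\|H\|^p\big)^{1/p}\le a\le D^{1/p}\big(\|\xi_1\|_p+\sqrt p\,\|\xi_2\|_p\big).
\]
Since $p$ can be arbitrarily large, $\|H\|\prec\sigma$. The second claim follows from $2G(v)=G(x)+G(x')+H(x,x')$ and Lemma~\ref{lem:norms}. \hfill$\square$

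\end{document}
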